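\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tset}{t_{\rm set}}
\newcommand{\tcov}{t_{\rm cov}}
\newcommand{\ns}{\texttt{nextstate()}}
\newcommand{\Try}{\texttt{Try}}
\newcommand{\Test}{\texttt{Test}}
\newcommand{\Sample}{\texttt{Sample}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{The birthday problem and exact sampling\\ from an unknown Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that samples exactly from the stationary
distribution of any irreducible doubly stochastic Markov chain, given
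only the number $n$ of states and a way to simulate the chain forward.
Its expected running time is $O(\sqrt n\,\tmix\log n)$, and it extends
to all chains whose stationary probabilities can be evaluated. For
random walk on a regular graph with relaxation time $\trel$, it attains
any error $\epsilon\ge0$ in expected time
$O(\sqrt n\,\trel^{3/4}\log(2+\min\{1/\epsilon,n^2/\trel\}))$.
We show that both bounds are optimal up to a constant factor.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo method has to decide when to stop. The usual
solution is to prove a bound on the mixing time in advance. Such a bound
is often unavailable, and even when there is one, the resulting sample
is only approximately stationary.

One can ask instead for an algorithm that treats the chain as a black
box and stops by itself. Such algorithms were found by Asmussen, Glynn
and Thorisson \cite{agt}, Aldous \cite{aldous}, Lov\'asz and Winkler
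\cite{lw}, and Propp and Wilson \cite{pw}. The last of these obtain an
exact sample in time of the order of the mean hitting time $\tau$, which
is at least linear in the number $n$ of states. Benjamini and Morris
\cite{bm} showed that sublinear time is possible on a regular graph of
known size. Their algorithm has total variation error $\epsilon>0$ and
takes expected time $O(\sqrt n\log(n/\epsilon)\,t_2)$, where $t_2$ is the
$L^2$ mixing time. (It runs order $\sqrt n/\epsilon^2$ walks, so the
implied constant depends on $\epsilon$.) The best later result that we
know is due to Ben-Hamou, Oliveira and Peres
\cite[Proposition 11]{bop}, who build on \cite{op,psss}. On an undirected
graph with a known number $m$ of edges, they estimate the $L^2$ mixing
time from the starting vertex in expected time
$O(\sqrt m\,t_2^{3/4}\log\log t_2)$, with polynomial dependence on the
accuracy. This again gives an approximate sampler. They also show that
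order $\sqrt n\,\trel^{3/4}$ steps of walks from a fixed vertex are
necessary and sufficient for estimating the size of a regular graph.

In this paper we remove the error, and we also remove the assumption that
the chain is a walk on a graph, or even reversible. Our algorithm needs
only the stationary probabilities of the states that it meets. It returns
an exact sample in expected time $\sqrt{\tau\tmix}+\tmix$, up to one
logarithm, where $\tmix=O(t_2)$ is the total variation mixing time.
If an error $\epsilon$ is allowed, the logarithm can be replaced by
$\log(1/\epsilon)$. For regular graphs we determine the complexity of the
problem up to a constant factor, jointly in $n$, $\trel$ and $\epsilon$.
For regular expanders, for example, it is $\sqrt n$ when the error is
fixed and $\sqrt n\log n$ when no error is allowed.

In \cite{bm}, as in the expansion tester of Goldreich and Ron \cite{gr},
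birthday coincidences serve to test whether the chain has mixed. We use
them to build the sample. A first run of the chain visits a set $A$, and
later runs are cut into excursions at the times when they meet $A$.
By Kac's formula a uniform point of a length-biased excursion is
stationary, and the mean length of an excursion is known. Representations
of this kind underlie regenerative exact sampling \cite{agt,hr}, whose
direct implementations have infinite expected running time (see
\cite{ldl}). We carry out the length-biasing by a balancing rule modelled
on the extra head schemes of Liggett \cite{liggett} and Holroyd and Peres
\cite{hp}; see also \cite{mr}. We cut this rule off early and show that
the missing mass can be recovered from exact samples by a cheap test that
runs the chain only forward. Those samples are obtained recursively from
a larger set $A$. A division of the target into a cheap part and a rarely
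needed remainder is also used in \cite{glmp}, where the transition matrix
and a mixing bound are known.

\section{Results}
\subsection{The Problem}

The input is an irreducible Markov chain with transition matrix $P$ and
stationary distribution $\pi$ on a set $V$ of $n\ge2$ states. The
algorithm receives a state $x_0$ and a procedure \ns, which on input $x$
returns a fresh sample from $P(x,\cdot)$. It may pass to \ns, or output,
only states that it has already seen. It is told $\pi(x)$ for each such
state $x$. For a doubly stochastic chain this just means that it is told
$n$, as in \cite{bm}. The algorithm has \emph{error at most $\epsilon$} if
it halts almost surely and the law of its output is within total
variation distance $\epsilon$ of $\pi$.

We charge unit time for a call to \ns, an arithmetic operation, a uniform
random number and, as in \cite{bm}, for storing or looking up a state.
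The lower bounds count only calls to \ns.

\subsection{Main Theorem}

Let $T_B\ge0$ be the first time at which the chain is in $B$, and let
$\tau=\sum_y\pi(y)\E_\pi T_y$ be the mean hitting time. Let
\[
\tmix=\min\{t:\ \max_x\|P^t(x,\cdot)-\pi\|_{TV}\le1/4\},
\qquad \pi_{\min}=\min_x\pi(x).
\]
For a reversible chain let $\trel=1/(1-\lambda_2)$, where $\lambda_2$ is
the second largest eigenvalue. Graphs and digraphs have no loops or
repeated edges unless stated otherwise, and a digraph is regular if all
in-degrees and out-degrees are equal. With the convention $1/0=\infty$,
put
\[
\Lambda(x)=\log\bigl(2+\min\{1/\epsilon,\,x\}\bigr).
\]
All constants $c,C$, and those implied by $O(\cdot)$, are absolute.

\begin{theorem}\label{upper}
There is an algorithm that, given $\epsilon\in[0,1)$, has error at most
$\epsilon$ on every irreducible chain. Its expected running time is
\begin{enumerate}
\item $O\bigl((\sqrt{\tau\tmix}+\tmix)\,\Lambda(1/\pi_{\min})\bigr)$, and
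hence $O\bigl(\sqrt n\,\tmix\,\Lambda(1/\pi_{\min})\bigr)$, for every chain;
\item $O\bigl(\sqrt n\,\tmix^{3/4}\,\Lambda(n)\bigr)$ for random walk on a
regular digraph;
\item $O\bigl(\sqrt n\,\trel^{3/4}\,\Lambda(n^2/\trel)\bigr)$ for random
walk on a regular graph.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} Parts 1 and 3 are sharp, including the
logarithms. The matching lower bounds are Theorem \ref{lower} below.

\begin{proof}
We first treat $\epsilon=0$. Let $A$ be a nonempty set of states that
have been seen, and put $\ell=1/\pi(A)$. An \emph{excursion} is a run
$Y_0,\dots,Y_L$ of the chain, where $Y_0$ has law $\pi(\cdot\mid A)$ and
$L=\min\{j\ge1:Y_j\in A\}$. For an integer $r\ge0$ we define two
procedures, each with at most $r$ rounds.

\medskip\noindent
$\Try(A,r)$. Choose $w$ uniformly from $[0,\ell)$. In each round simulate
a new excursion. If $w<L$, return $Y_{\lfloor w\rfloor}$. Otherwise
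replace $w$ by $w-L+\ell$. If nothing is returned in $r$ rounds,
\emph{fail}.

\medskip\noindent
$\Test(A,r,x)$. Choose $U$ uniformly from $[0,1)$. Let $L_1,L_2,\dots$ be
the lengths of independent excursions, simulated only when needed, and put
\begin{equation}\label{mdef}
M_0=0,\qquad M_i=\ell+\max_{0\le j<i}\sum_{k=1}^{j}(\ell-L_k)\quad(i\ge1),
\qquad m_i=\lfloor M_i+U\rfloor .
\end{equation}
Start an independent run $X$ of the chain at $X_0=x$. In round $i$, extend
it to time $m_i$, and \emph{reject} if any of $X_1,\dots,X_{m_i}$ is in
$A$. If there is no rejection in $r$ rounds, return $X_{m_r}$.

\medskip
For $k\ge0$ let $A_k$ be the set of states visited by a run of $2^k$ steps
from $x_0$, using independent runs for different $k$. The set $A_k$ is
built when it is first needed and is then kept. This takes time $O(2^k)$,
including an alias table \cite{vose} for drawing from $\pi(\cdot\mid A_k)$
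in constant time. Put $r_k=\lfloor2^k\pi(A_k)\rfloor$. The algorithm is the
call $\Sample(0)$ of the following procedure.

\medskip\noindent
$\Sample(k)$. Run $\Try(A_k,r_k)$, and if it returns a state, return that
state. Otherwise run $\Test(A_k,r_k,\Sample(k+1))$ repeatedly, with a new
call of $\Sample(k+1)$ each time, until it returns a state. Return that
state.

\step{Analysis of the algorithm.}
Fix $A$ and $r$, and suppose that the input of \Test\ has law $\pi$. We
claim that the two procedures are complementary: for every $y$,
\begin{equation}\label{key}
\P(\Try\text{ returns }y)+\P(\Test\text{ returns }y)=\pi(y).
\end{equation}
The number $\ell^{-1}\P(Y_j=y,\,L>j)$ is the probability that a two-sided
stationary chain is at $y$ at a given time and was last in $A$ exactly $j$
steps earlier. So for each integer $m\ge0$,
\begin{equation}\label{kac}
\frac1\ell\sum_{j\ge m}\P(Y_j=y,\,L>j)
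=\P_\pi(X_1,\dots,X_m\notin A,\ X_m=y).
\end{equation}
For $m=0$ the right side is $\pi(y)$, and this is Kac's formula. Summing
over $y$ gives
\begin{equation}\label{tail}
\E(L-m)^+=\ell\,\P_\pi(T_A\ge m),\qquad\text{and in particular }\E L=\ell .
\end{equation}

Let $g_i$ be the sub-probability density of $w$ at the start of round $i$
of \Try, on the event that this round is reached. For $w\ge0$,
\[
g_1(w)=\ell^{-1}\one(w<\ell),\qquad
g_{i+1}(w)=\one(w\ge\ell)\,\E\,g_i(w-\ell+L).
\]
On the other hand, separating the term $k=1$ in (\ref{mdef}) gives
Lindley's recursion
\begin{equation}\label{lindley}
M_{i+1}\overset{d}{=}\ell+(M_i-L)^+,
\end{equation}
with $L$ independent of $M_i$. Thus
$\P(M_{i+1}>w)=\one(w<\ell)+\one(w\ge\ell)\P(M_i>w-\ell+L)$, and by
induction $\ell\,(g_1+\dots+g_i)(w)=\P(M_i>w)$. Since
$\int_j^{j+1}\P(M_r>w)\,dw=\P(m_r>j)$, we get
\[
\P(\Try\text{ returns }y)
=\frac1\ell\sum_{j\ge0}\P(Y_j=y,\,L>j)\,\P(m_r>j).
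\]
The $m_i$ are nondecreasing and independent of $X$, so (\ref{kac}) gives
\begin{equation}\label{testlaw}
\P(\Test\text{ returns }y)
=\frac1\ell\sum_{j\ge0}\P(Y_j=y,\,L>j)\,\P(m_r\le j).
\end{equation}
Adding the two and using Kac's formula proves (\ref{key}). In particular,
the probability that \Try\ fails equals the probability that \Test\
returns a state.

Now condition on all the sets $A_k$, so that successive calls of
$\Sample(k)$ are independent and identically distributed. Almost surely
$A_k=V$ for some $k$. At that level $\ell=L=1$, so \Try\ never fails and
its output has law $\pi$. Suppose that $\Sample(k+1)$ halts almost surely
with output law $\pi$. If \Try\ fails at level $k$ with probability
$\delta_k>0$, then each pass through the loop succeeds with probability
$\delta_k$. Hence $\Sample(k)$ halts almost surely, and it returns $y$ with
probability
\[
\P(\Try\text{ returns }y)
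+\delta_k\cdot\frac{\P(\Test\text{ returns }y)}{\delta_k}=\pi(y).
\]
If $\delta_k=0$, the same conclusion is immediate from (\ref{key}). By
downward induction the algorithm is exact.

\step{The cost of one level.}
Fix $A$ and an integer $t\ge1$, and put
\[
r=\lfloor t/\ell\rfloor,\qquad h=\E_\pi\min(T_A,t),\qquad b=1+\sqrt{th}.
\]
We show that \Try, and \Test\ with a stationary input, take expected time
$O(b)$, and that \Try\ fails with probability at most $16b/t$.

Note that $h\le\sqrt{th}$. Also $\P_\pi(T_A\ge m)\ge1-m/\ell$, so
$h\ge\frac12\lfloor\min(\ell,t)/2\rfloor$ and therefore
$\min(\ell,t)\le4h+2\le4b$. If $r=0$, then $t\le4b$ and both claims are
trivial. So assume that $r\ge1$, in which case $\ell\le4b$.

Let $f_i$ be the probability that \Try\ returns nothing in its first $i$
rounds. By (\ref{key}) with $i$ in place of $r$, this is also the
probability that \Test\ survives $i$ rounds. By (\ref{testlaw}),
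(\ref{lindley}) and $\E L=\ell$,
\[
\ell f_i=\int_0^\infty\P(L>w)\,\P(M_i\le w)\,dw=\E(L-M_i)^+
=\E M_{i+1}-\E M_i .
\]
Hence $\ell\sum_{i<r}f_i=\E M_r$. A round of either procedure, given that
it is reached, takes expected time $O(\ell)$, because it uses at most one
new excursion and $m_i-m_{i-1}\le\ell+1$. So both expected times are
$O(\E M_r)$. As the $f_i$ are nonincreasing,
$f_r\le\E M_r/(r\ell)\le2\E M_r/t$. It remains to prove $\E M_r\le8b$.

Put $L'=\min(L,t)$. By (\ref{tail}),
\[
\ell-\E L'=\ell\,\P_\pi(T_A\ge t)\le\frac{\ell h}{t},\qquad
\var L'\le\E\bigl[L'(L'-1)\bigr]\le2\sum_{m=1}^t\E(L-m)^+=2\ell h .
\]
We have $\ell-L_k\le(\ell-\E L')+(\E L'-L_k')$. Doob's $L^2$ inequality and
$r\ell\le t$ now give
\[
\E M_r\le\ell+\frac{r\ell h}{t}+2\sqrt{2r\ell h}\le4b+b+3b=8b .
\]

\step{Running time.}
Let $X$ and $X'$ be independent runs of the chain, started from $x_0$ and
from $\pi$ respectively, and write $X[s,t]=\{X_s,\dots,X_t\}$. Let $H\ge1$
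be any number such that
\begin{equation}\label{hdef}
t\sum_{s=0}^{t-1}\P\bigl(X[0,t]\cap X'[0,s]=\emptyset\bigr)\le H^2
\qquad\text{for all integers }t\ge1 .
\end{equation}
The algorithm does not know $H$. Let $b_k$ be the value of $b$ for $A=A_k$
and $t=2^k$. The sum in (\ref{hdef}) is then the mean of $h$, so Jensen's
inequality gives $\E b_k\le2\min(2^k,H)$.

Condition again on the sets $A_k$. If $\delta_k>0$, a call of $\Sample(k)$
makes on average $\delta_k\cdot\delta_k^{-1}=1$ passes through its loop,
and otherwise it makes none. Whether a given call or pass takes place is
decided before it begins. By Wald's identity and induction, therefore,
\emph{the expected number of calls at each level is at most one}. It
follows that level $k+1$ is reached with probability at most
$\delta_k\le16b_k/2^k$. Let $W_k$ be the total time spent in \Try\ and
\Test\ at level $k$ and in building $A_{k+1}$. By Wald's identity again,
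its conditional mean is $O(b_k+2^k\delta_k)=O(b_k)$.

Let $R$ be the total running time, and let $\tcov$ be the expected time for
the chain to visit all states from $x_0$. If $A_{k-1}=V$ then $W_k=0$.
The event $A_{k-1}\ne V$ is independent of $b_k$ and has probability at
most $\tcov/2^{k-1}$. Hence
\begin{equation}\label{exact}
\E R\le C\sum_{k\ge0}\min(2^k,H)\min(1,\tcov/2^k)
=O\bigl(H\log(2+\tcov/H)\bigr).
\end{equation}
Similarly, if $2^K\le s<2^{K+1}$ with $K\ge0$, then considering whether
level $K+1$ is reached gives
\begin{equation}\label{trunc}
\E\min(R,s)\le C\sum_{k\le K}\E b_k+s\,\E\delta_K
=O\bigl(H\log(2+s/H)\bigr).
\end{equation}

\step{Positive error.}
For $\epsilon>0$ put $J=\lceil1/\epsilon\rceil$. Alternate the operations of
the exact algorithm with those of a clock, which performs $J$ further
independent runs of the exact algorithm one after another. If the main run
finishes first, return its output. If the clock finishes first, return
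$x_0$. Let $R_0$ be the length of the main run and $R_1,\dots,R_J$ the
lengths of the others. The clock can finish first only if $R_0$ is strictly
the largest of these. By symmetry, the error is at most
$1/(J+1)\le\epsilon$.

The time taken is $O(\min(R_0,S))$, where $S=R_1+\dots+R_J$. By
(\ref{trunc}) we have $\P(R>xH)=O(x^{-1}\log(2+x))$ for $x\ge1$, so
$\E\sqrt{R/H}=O(1)$. By Jensen's inequality,
\[
\E\log(2+S/H)\le2\log\bigl(\sqrt2+J\,\E\sqrt{R/H}\bigr)=O(\log(2+J)).
\]
Applying (\ref{trunc}) conditionally on $S$, we obtain
$\E\min(R_0,S)=O(H\log(2+J))$. Together with (\ref{exact}), this shows that
for every $\epsilon\in[0,1)$ the expected running time is
\begin{equation}\label{master}
O\bigl(H\,\Lambda(\tcov/H)\bigr).
\end{equation}

\step{The three bounds.}
It remains to choose $H$, using the lemmas in the Appendix. Define
\[
\tset=\max_{x,\,B\ne\emptyset}\pi(B)\,\E_xT_B,\qquad
\tau^*=\max_y\E_\pi T_y\ \ge\ \tau .
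\]
By Lemma \ref{hit}, $\tset\le2\tmix$. So by Lemma \ref{birthday} we may take
$H=C(\sqrt{\tau\tmix}+\tmix)$. Since $\E_xT_y\le\tset/\pi(y)$, we have
$\tau\le n\tset$ and $\tcov\le\tset/\pi_{\min}^2$, and part 1 follows from
(\ref{master}). For a regular digraph the same two lemmas allow
$H=C\sqrt n\,\tset^{3/4}$ and give $\tcov\le6n^3$, which proves part 2. For
a regular graph they allow $H=C\sqrt n\,\trel^{3/4}$. The cover time of a
connected regular graph is $O(n^2)$ \cite{klns}, so
$\tcov/H=O((n^2/\trel)^{3/4})$, which proves part 3.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item The mixing time enters only through $\tset$, which doubles when $P$ is
replaced by the lazy chain $(I+P)/2$. So Theorem \ref{upper} also holds with
the mixing time of the lazy chain, and periodicity does no harm.
\item When $\pi$ is uniform, $\ell=n/|A|$. Rounding $w$ and $U$ down to
multiples of $1/|A|$ then changes no decision of the algorithm, so integer
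arithmetic suffices.
\end{itemize}

\subsection{The Lower Bound}

\begin{theorem}\label{lower}
There are constants $c,C>0$ such that the following hold whenever
$n,\theta\ge C$ and $0\le\epsilon\le1/16$.
\begin{enumerate}
\item If an algorithm has error at most $\epsilon$ on all irreducible
symmetric $n$-state chains, then on some such chain with $\tmix\le\theta$
its expected number of calls is at least $c\sqrt n\,\theta\,\Lambda(n)$.
\item Let $\theta\le n^2$. If an algorithm has error at most $\epsilon$ on
all connected regular graphs with $n$ vertices, then on some such graph with
$\trel\le\theta$ its expected number of calls is at least
$c\sqrt n\,\theta^{3/4}\Lambda(n^2/\theta)$.
\end{enumerate}
\end{theorem}

The $\sqrt n$ lower bound in \cite{bm} comes from hiding half of the states
behind a bottleneck. We hide a fraction $\eta$ of them, and show that the
costs of guarding against different dyadic values of $\eta$ add up. For
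part 2 we slow down a random regular graph, as in \cite{bop}. The long paths
used there can be crossed quickly by an algorithm that may restart anywhere,
so we use cliques with concealed exits.

\begin{proof}
In both parts the input is made of $N$ pieces, where $N$ exceeds a large
constant, and the states receive distinct names chosen uniformly at random
from $\{1,\dots,n\}$. Call $\eta$ \emph{admissible} if it is a power of $2$
with $\max(4\epsilon,N^{-1/8})\le\eta\le1/4$. There are at least
$c\Lambda(N)$ admissible values. For each of them put
\[
N'=N-\lceil\eta N\rceil,\qquad K=\lceil\sqrt N/\eta\rceil\le2N^{5/8}.
\]
Let $\P$ describe a run on the input with $N$ pieces. Let $\Q$ describe a
run on the analogous input with $N'$ pieces, in which the algorithm is still
told that there are $n$ states. (It need not halt under $\Q$.) Certain calls
will be called \emph{jumps}, and $\sigma$ will denote their total number.

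We shall check that Lemma \ref{entropy} from the Appendix applies and that
\begin{equation}\label{survive}
\Q(\sigma>K)\ge\eta/8 .
\end{equation}
These two facts give $\E\min(1/\eta,\eta\sigma^2/N)\ge1/1040$. Let
$\mathcal G$ be any event with $\P(\mathcal G)\ge1-4/N$. Its complement
contributes at most $4N^{-7/8}$ to this expectation. The sum of
$\min(1/\eta,\eta x^2)$ over all powers $\eta$ of $2$ is at most $4x$, so
summing over admissible $\eta$ yields
\begin{equation}\label{jumps}
\E[\sigma\one_{\mathcal G}]\ge c\sqrt N\,\Lambda(N).
\end{equation}

\step{Symmetric chains.}
Here $N=n$ and the pieces are the states. With probability
$\alpha=2/\lfloor\theta\rfloor$ a call is a jump and returns a uniform state.
Otherwise it returns its argument. This chain has $\tmix\le\theta$. Let
$\xi_j$ indicate that the $j$th jump lands on a state already seen. If
$v\le j$ states have been seen, this has probability $v/N$ under $\P$ and
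$v/N'$ under $\Q$. Given $\xi_j$, the name returned is uniform among the old
names or among the unused ones, under both laws. So Lemma \ref{entropy}
applies.

Now divide $n$ states into a part of size $N'$ containing $x_0$ and a second
part. Let a jump go to a uniform state of its own part with probability
$1-\beta$, and to a uniform state of the whole space with probability
$\beta$. This chain is symmetric and irreducible, so the output lies in the
second part with probability at least $\eta-\epsilon$. Until the first jump
of the second kind, the run can be coupled to agree with a run under $\Q$.
Hence $\Q(\sigma>K)+K\beta\ge\eta-\epsilon$, and letting $\beta\to0$ proves
(\ref{survive}). Under $\P$ the expected number of calls is
$\E\sigma/\alpha$, so (\ref{jumps}) proves part 1.

\step{The random graph.}
Let $d$ be the largest even integer not exceeding $c_0\sqrt\theta$, where
$c_0$ is a small constant, and put $N=\lfloor n/(d+1)\rfloor$. Choosing $c_0$
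small and then $C$ large ensures that $N$ is large and $d\ge120$. The pieces
are $N$ disjoint $d$-regular graphs, called \emph{blocks}. Blocks
$2,\dots,N$ are copies of $K_{d+1}$. Block $1$ contains $x_0$ and has the
remaining vertices, between $d+1$ and $2d+1$ of them. They are arranged in a
cycle, and each is joined to those within distance $d/2$.

In every block fix $40$ disjoint cliques of size $\lfloor d/40\rfloor\ge3$,
called \emph{zones}. In each zone choose, independently and uniformly, an
oriented \emph{secret edge}. Choose a uniform perfect matching of the $40N$
zones. Whenever zones in different blocks are matched, with secret edges
$xx'$ and $yy'$, replace these two edges by $xy$ and $x'y'$. The result is a
simple $d$-regular graph on $n$ vertices. Each block still has diameter at
most $4$, since a deleted edge can be bypassed within its zone.

The matching defines a $40$-regular multigraph $\Gamma$ on the blocks. Let
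$\mathcal G$ be the event that every set of $s$ blocks, $1\le s\le N/2$, has
more than $2s$ edges of $\Gamma$ leaving it. We bound its probability by the
usual first moment argument (cf.\ \cite{bollobas}). If a set violates the
condition, some $38s$ of its zones are matched among themselves. For given
zones this has probability at most $(s/N)^{19s}$. Thus
\[
\P(\mathcal G^c)\le\sum_{s\le N/2}\binom Ns\binom{40s}{2s}
\Bigl(\frac sN\Bigr)^{19s}
\le\sum_{s\le N/2}\Bigl(400e^3\Bigl(\frac sN\Bigr)^{18}\Bigr)^s
\le\sum_{s\le N/2}\Bigl(\frac sN\Bigr)^s\le\frac4N .
\]

On $\mathcal G$ we have $\trel\le\theta$. To see this, let $f$ be a function
on the vertices. Let $\mathcal D$ be the sum of $(f(x)-f(y))^2$ over all
edges, let $\mathcal D_i$ be the same sum over the edges inside block $i$,
and let $g_i$ be the value of $f$ at a fixed vertex of that block. Then
$(f(x)-g_i)^2\le4\mathcal D_i$ throughout block $i$. The conductance of
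$\Gamma$ is at least $1/20$, so its spectral gap is at least a constant
\cite{js}. Hence, with $\bar g$ the average of the $g_i$,
\[
\sum_i(g_i-\bar g)^2=O\Bigl(\sum_{ij\in\Gamma}(g_i-g_j)^2\Bigr)
=O(\mathcal D).
\]
It follows that $\sum_x(f(x)-\bar g)^2=O(d\mathcal D)$. The Dirichlet form
of $f$ is $\mathcal D/(nd)$, so $\trel=O(d^2)$, which is at most $\theta$ if
$c_0$ is small.

\step{The number of jumps.}
Implement a call at $x$ by drawing a uniform edge at $x$ in the original
block and following it, or following its replacement if it was deleted. The
call is a jump if it draws the secret edge of a zone that is not yet
\emph{exposed}. That zone and its partner then become exposed. Call a block
\emph{reached} if it is block $1$ or contains an exposed zone. Every state
seen lies in a reached block.

Reveal the matching one pair at a time, at the jumps. Before the $j$th jump
some number $v\le j$ of blocks have been reached. Let $\xi_j$ indicate that
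the new partner lies in one of them. The conditional probabilities of this
under $\P$ and $\Q$ are
\[
p_j=\frac{40v-2j+1}{40N-2j+1},\qquad q_j=\frac{40v-2j+1}{40N'-2j+1}.
\]
For $j\le K$ they satisfy $|p_j-q_j|\le2\eta q_j$ and $q_j\le2j/N\le1/2$.
Given $\xi_j$, the partner is either uniform among the available zones of the
reached blocks, or a uniform zone of a new copy of $K_{d+1}$, with fresh
secret edges and uniformly chosen unused names. So if blocks are numbered in
the order in which they are reached, all random choices other than the
$\xi_j$ can be made from one source with the same law under $\P$ and $\Q$.
Thus Lemma \ref{entropy} applies.

To prove (\ref{survive}), extend the graph with $N'$ blocks as follows.
Choose one of the $20N'$ edges of its multigraph uniformly, and subdivide it
by a path through the $N-N'$ missing blocks. Match the other zones of each
missing block among themselves. This gives a $d$-regular graph on $n$
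vertices, which is connected with probability at least $1-4/N'$. The added
blocks hold at least a fraction $\eta/2$ of the vertices, so the output lies
in them with probability at least $\eta/2-\epsilon-4/N'$. The run agrees with
the run under $\Q$ until the chosen pair of zones is exposed, and this pair
is independent of the run under $\Q$. Hence
\[
\Q(\sigma>K)\ge\frac\eta2-\epsilon-\frac4{N'}-\frac K{20N'}\ge\frac\eta8 ,
\]
and (\ref{jumps}) holds.

\step{The cost of a jump.}
Fix the matching and the names. Let $R$ be the number of calls, and let
$z=\binom{\lfloor d/40\rfloor}2\ge cd^2$ be the number of edges in a zone.
Condition on the algorithm's own random choices, the edges drawn so far, and
the secret edges of the exposed zones. The secret edge of an unexposed zone
is then uniform among those of its edges that have not been drawn. So a call
that draws an edge in a zone where fewer than $z/2$ edges have been drawn is
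a jump with probability at most $2/z$. At most $2R/z$ zones ever have $z/2$
or more edges drawn, and each zone causes at most one jump. Thus, given the
matching and the names, the mean of $\sigma$ is at most $4/z$ times the mean
of $R$. By (\ref{jumps}),
\[
\E[R\one_{\mathcal G}]\ge c\,d^2\sqrt N\,\Lambda(N).
\]
Since $d$ has order $\sqrt\theta$ and $N$ has order $n/\sqrt\theta$, some
graph arising on $\mathcal G$ is as required in part 2.
\end{proof}

\section{Appendix}

Here we prove the estimates used above. If $u(x)=\E_xT_B$, then $u=0$ on $B$
and $(I-P)u=1$ off $B$. So, whether or not the chain is reversible,
\begin{equation}\label{energy}
\E_\pi T_B=\langle u,(I-P)u\rangle_\pi
=\frac12\sum_{x,x'}\pi(x)P(x,x')\bigl(u(x)-u(x')\bigr)^2 .
\end{equation}
The first lemma says that a stationary chain visits a set of mass $\rho$ in
time $O(\rho\tau)$.

\begin{lemma}\label{range}
Let $X'$ be a stationary run of an irreducible chain, and let
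$0<\rho\le1/8$. Then
$\sum_{s\ge0}\P\bigl(\pi(X'[0,s])\le\rho\bigr)\le80\rho\tau$.
\end{lemma}

\begin{proof}
Extend $X'$ to all integer times. For a finite interval $I$ of times let
$N_I(y)$ be the number of visits to $y$ during $I$, and put
\[
D_j=\sup_{I\ni j}\Bigl(\frac{N_I(X'_j)}{\pi(X'_j)}-2|I|\Bigr)^+ .
\]
We first show that $\E D_0\le10\tau$. Condition on $X'_0=y$, and put
$\ell=1/\pi(y)$ and $a=\E_\pi T_y$. The gaps between visits to $y$, both
after and before time $0$, are independent copies of the return time $L$.
Summing (\ref{tail}) over $m\ge1$ with $A=\{y\}$ gives
$\E[L(L-1)]=2\ell a$. Hence $\var L\le2\ell a$ and $\ell-1\le2a$. We have
$D_0\le\ell-1+S_++S_-$, where each of $S_\pm$ is the supremum of a random
walk from $0$ with steps distributed as $\ell-2L$. Kingman's inequality
\cite{kingman} states that a random walk whose steps have mean $-\mu<0$ and
variance $v$ has expected supremum at most $v/(2\mu)$. So $\E S_\pm\le4a$,
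and $\E[D_0\mid X'_0=y]\le10a$. Now average over $y$.

Let $I_i$ be the longest interval starting at $i$, possibly empty, during
which the set of states visited has mass at most $\rho$. The sum in the lemma
is $\E|I_0|$. Say that $i$ \emph{marks} $j$ if $j\in I_i$ and
$N_{I_i}(X'_j)\ge|I_i|\pi(X'_j)/(2\rho)$. Summing over the states visited, we
see that at most $|I_i|/2$ times in $I_i$ are not marked by $i$. If $i$ marks
$j$, then $D_j\ge|I_i|(\frac1{2\rho}-2)\ge|I_i|/(4\rho)$, and so
$1\le j-i+1\le4\rho D_j$. Thus $j$ is marked by at most $4\rho D_j$ values of
$i$. By stationarity,
\[
\tfrac12\E|I_0|\le\sum_j\P(0\text{ marks }j)=\sum_i\P(i\text{ marks }0)
\le4\rho\,\E D_0\le40\rho\tau .\qedhere
\]
\end{proof}

The next lemma is the birthday estimate. The spectral sum in the proof of its
second part also governs the intersection time of transitive chains
\cite{psss}.

\begin{lemma}\label{birthday}
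Condition (\ref{hdef}) holds with $H=C(\sqrt{\tau\tset}+\tset)$. If the chain
is reversible, it also holds with $H=C\sqrt{\tau^*\trel}$.
\end{lemma}

\begin{proof}
From any state, a set $B$ is hit within time $2\tset/\pi(B)$ with probability
at least $1/2$. Iterating gives
$\P(X[0,t]\cap B=\emptyset)\le2e^{-\kappa\pi(B)}$, where
$\kappa=t/(3\tset)$. Take $B=X'[0,s]$ and use the inequality
\[
e^{-\kappa x}\le e^{-\kappa/8}
+\int_0^{1/8}\kappa e^{-\kappa\rho}\,\one(x\le\rho)\,d\rho\qquad(x\ge0).
\]
By Lemma \ref{range}, the left side of (\ref{hdef}) is at most
$2t^2e^{-\kappa/8}+160\,t\tau/\kappa=O(\tset^2+\tau\tset)$.

Now let the chain be reversible. Passing to the lazy chain doubles $\tau^*$
and $\trel$. Under the natural coupling it shrinks both sets in (\ref{hdef}),
so we may assume that the chain is lazy. Let $1-\gamma_j\in[0,1)$, for
$2\le j\le n$, be its nontrivial eigenvalues, with eigenfunctions $\varphi_j$
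orthonormal in $L^2(\pi)$. The identity
$\pi(y)\E_\pi T_y=\sum_{s\ge0}(P^s(y,y)-\pi(y))$
\cite[Proposition 10.26]{lp} gives
\[
\E_\pi T_y=\sum_j\varphi_j(y)^2/\gamma_j,\qquad
\trel\le\sum_j1/\gamma_j=\tau\le\tau^* .
\]
Let $\mu$ be a probability measure on a set $B$ and let $u(x)=\E_xT_B$. By
Cauchy--Schwarz and (\ref{energy}),
\[
\E_\pi T_B=\pi(u)-\mu(u)=-\sum_j\langle u,\varphi_j\rangle_\pi\,\mu(\varphi_j)
\le(\E_\pi T_B)^{1/2}\Bigl(\sum_j\mu(\varphi_j)^2/\gamma_j\Bigr)^{1/2}.
\]
Thus $\E_\pi T_B\le\sum_j\mu(\varphi_j)^2/\gamma_j$. Put
$t'=\lceil t/2\rceil$, and take $\mu$ to be the empirical measure of
$X_{t'},\dots,X_t$. This sequence has $k\ge t/2$ terms. If $X_{t'}$ had law
$\pi$, we would have
\[
\E\,\mu(\varphi_j)^2=k^{-2}\sum_{i,i'=1}^k(1-\gamma_j)^{|i-i'|}
\le\frac4{t\gamma_j}.
\]
The sum in (\ref{hdef}) is at most the mean of $\E_\pi\min(T_B,t)$ for
$B=X[t',t]$. Therefore the left side of (\ref{hdef}) is at most
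\[
4\sum_j\gamma_j^{-2}+t^2\,\|P^{t'}(x_0,\cdot)-\pi\|_{TV}.
\]
The first term is at most $4\tau^*\trel$. For the second, use
$e^{-x}\le24/x^4$ to get
\[
4\|P^{t'}(x_0,\cdot)-\pi\|_{TV}^2\le\sum_je^{-t\gamma_j}\varphi_j(x_0)^2
\le\tau^*\max_j\gamma_je^{-t\gamma_j}\le24\,\tau^*\trel^3/t^4 .
\]
As $\trel\le\tau^*$, the second term is at most $3\tau^*\trel$.
\end{proof}

Bounds like the first one below are well known (see \cite{alw}). The last one
is due to Oliveira and Peres \cite{op}. We adapt their path argument so that
it covers digraphs as well.

\begin{lemma}\label{hit}
Every irreducible chain has $\tset\le2\tmix$. Random walk on a strongly
connected regular digraph has $\tset\le\max_{x,y}\E_xT_y\le6n^2$ and
$\tau^*=O(n\sqrt{\tset})$. Random walk on a connected regular graph has
$\tau^*=O(n\sqrt{\trel})$.
\end{lemma}

\begin{proof}
Let $u(x)=\E_xT_B$, $M=\max u$ and $t=\tmix$. We have $u\le t+P^tu$, and any
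two values of $P^tu$ differ by at most $M/2$. So $P^tu\ge M/2-t$ everywhere.
Thus $u-P^tu$ is at most $t-M/2$ on $B$ and at most $t$ elsewhere. Its mean
under $\pi$ is zero, which gives $\pi(B)M\le2t$.

Now consider a $d$-regular digraph. Take $B=\{y\}$ and put $a=\E_\pi T_y$. By
(\ref{energy}), the sum of $(u(x)-u(x'))^2$ over all arcs is $2nda$. If $x$
is at distance $k$ from $y$ in the underlying undirected graph, then
Cauchy--Schwarz gives
\begin{equation}\label{path}
u(x)^2\le2nda\,k .
\end{equation}
Along a shortest path, the neighbourhoods of every third vertex are disjoint.
So $k\le3n/d$, whence $M^2\le6n^2a\le6n^2M$ and $M\le6n^2$.

Let $S=\{x:u(x)\le a/2\}$, which contains $y$ and is not all of $V$. We claim
that $a\le40n|S|$. If $|S|\le d/2$, then at least $d/2$ arcs lead from $y$
out of $S$. Then $da^2/8\le2nda$, so $a\le16n$. If $|S|>d/2$, take a shortest
undirected path $y=y_0,\dots,y_k$ from $y$ to $V\setminus S$. All neighbours
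of $y_0,\dots,y_{k-2}$ lie in $S$, so $k\le1+3|S|/d\le5|S|/d$. The claim now
follows from (\ref{path}) with $x=y_k$.

For every $x$ we have $u(x)\le\E_xT_S+a/2$. Averaging over $x$ gives
$|S|\le2n\tset/a$, and hence $a^2\le80n^2\tset$. In the undirected case
(\ref{energy}) gives $\var_\pi u\le\trel\,a$. By Chebyshev's inequality
$|S|\le4n\trel/a$, and hence $a^2\le160n^2\trel$.
\end{proof}

The last lemma was used for the lower bound.

\begin{lemma}\label{entropy}
Let $N\ge1$, $0<\eta\le1$ and $K=\lceil\sqrt N/\eta\rceil$. Let $\omega$ be a
random element with the same law under $\P$ and $\Q$, let
$\xi_1,\xi_2,\dots$ be random bits, and let $\sigma\in\{0,1,\dots,\infty\}$
be such that the event $\sigma\ge j$ is determined by
$\omega,\xi_1,\dots,\xi_{j-1}$. On that event let $p_j$ and $q_j$ be the
conditional probabilities of $\xi_j=1$ given these variables, under $\P$ and
$\Q$. Suppose that $|p_j-q_j|\le2\eta q_j$ and $q_j\le2j/N\le1/2$ for
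$j\le K$. Then, with $\E$ denoting expectation under $\P$,
\[
\Q(\sigma>K)\le130\,\E\min(1,\eta^2\sigma^2/N).
\]
\end{lemma}

\begin{proof}
Write $e_0=\E\min(1,\eta^2\sigma^2/N)$, so that $\P(\sigma>K)\le e_0$. Let
$\Delta$ be the relative entropy of the law of
$(\omega,\xi_1,\dots,\xi_{\min(\sigma,K)})$ under $\P$ with respect to its law
under $\Q$. The $j$th bit contributes at most
$(p_j-q_j)^2/(q_j(1-q_j))\le16\eta^2j/N$. By the chain rule, and since
$\eta^2K^2/N\le4$,
\[
\Delta\le\frac{16\eta^2}{N}\,\E\bigl[\min(\sigma,K)^2\bigr]\le64e_0 .
\]
These variables determine whether $\sigma>K$, and relative entropy dominates
squared Hellinger distance. So
$\bigl(\sqrt{\Q(\sigma>K)}-\sqrt{\P(\sigma>K)}\bigr)^2\le\Delta$, and
therefore $\Q(\sigma>K)\le2e_0+2\Delta\le130e_0$.
\end{proof}

\end{document}
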